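# STRONG CONVERGENCE OF A HYBRID VISCOSITY APPROXIMATION METHOD FOR ACCRETIVE OPERATORS WITHOUT RANGE CONDITIONS IN SMOOTHLY STABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Xu [Taiwanese J. Math. 11 (2007) 661–682] studied the algorithm $x_{n+1}=\alpha_n(u+f(x_n))+(1-\alpha_n)[J_{r_n}x_n-\lambda_nF(J_{r_n}x_n)]$ for an m-accretive operator with a zero, in a reflexive space with a weakly continuous duality map. We treat an arbitrary closed accretive operator for which the iterates exist. Let $f$ be a contraction and $I-F$ be nonexpansive, on arbitrary closed domains, and suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$ and $\lambda_n/\alpha_n$ has a finite limit. In a class of Banach spaces that we call smoothly stable, $\{x_n\}$ is bounded if and only if the operator has a zero, and it then converges strongly to a zero. This class contains the spaces of Ceng and Xu, all $L^p$ with $1<p<\infty$, and a renorming of $L^1[0,1]$. The geometric hypothesis is exact in the following sense: the theorem holds in the Bochner space $L^2(X)$ if and only if $X$ is smoothly stable. The theorem fails in a certain uniformly convex and uniformly smooth space.

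*2020 Mathematics Subject Classification*: 47H06, 47H09, 47J25, 46B20.

*Key words and phrases*: Hybrid viscosity approximation method, Accretive operator, Range condition, Nonexpansive mapping, Stable Banach space.

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space and
$$J(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
is its normalized duality mapping. We identify an operator $A$ with its graph in $X\times X$. It is *accretive* if
$$\|y-y'\|\le\|y-y'+r(a-a')\|\qquad\text{for all }(y,a),(y',a')\in A,\ r>0.\tag{1.1}$$
By Kato's lemma [9], this means that $\langle a-a',j\rangle\ge0$ for some $j\in J(y-y')$. The resolvent $J_r=(I+rA)^{-1}$ is then single-valued and nonexpansive on the range $R(I+rA)$. If this range is $X$ for every $r>0$, then $A$ is *m-accretive*. We write $N(A)=A^{-1}(0)$, and $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T$.

Let $T$ be a nonexpansive self-mapping of a closed convex set $C$, with a fixed point, and let $u\in C$. The solution of $x_t=tu+(1-t)Tx_t$ converges strongly as $t\to0^+$ in Hilbert spaces (Browder [5]), in uniformly smooth spaces (Reich [17]), and in reflexive spaces with a weakly continuous duality map (see Xu [24]). Takahashi and Ueda [21] covered reflexive spaces with a uniformly Gâteaux differentiable norm and the fixed point property. According to the recent preprint [15], every reflexive space has the latter property. Schu [19] considered star-shaped domains under a weak continuity assumption on the duality map.

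For accretive operators, the corresponding explicit method is
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n.\tag{1.2}$$
Building on Xu's analysis [24] of (1.2), Ceng and Xu [6] introduced the hybrid viscosity method
$$x_{n+1}=\alpha_n(u+f(x_n))+(1-\alpha_n)[J_{r_n}x_n-\lambda_nF(J_{r_n}x_n)].\tag{1.3}$$
In their main result [6, Theorem 4.1], $X$ is reflexive with a weakly continuous duality map, $A$ is m-accretive with a zero, $f$ is a contraction, and the hypotheses on $F$ make $I-F$ nonexpansive. The parameters satisfy
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\inf_nr_n>0,\tag{1.4}$$
as well as $\lambda_n/\alpha_n\to0$, and all three sequences have bounded variation. Strong convergence is obtained under a further assumption on $\{f(x_n)\}$.

More is known today. Suzuki [20] showed how convergence of viscosity iterations follows from convergence with constant anchors. Aoyama and Toyoda [3] proved that (1.4) alone suffices for (1.2) in uniformly convex spaces with a uniformly Gâteaux differentiable norm; see Kohlenbach [11] for a quantitative analysis. Their operator has a zero and satisfies the range condition
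$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)\quad\text{for some closed convex set }C.\tag{1.5}$$
These proofs identify the limit in advance as $\lim_{r\to\infty}J_ru$, so they need resolvents that the algorithm never evaluates. In Hilbert space this costs nothing, because every accretive operator has an m-accretive extension. In other spaces such an extension need not exist [7, 16].

In this paper we remove the range condition and assume only that the iterates exist. We work in *smoothly stable* spaces (Definition 2.1). These are the stable spaces of Krivine and Maurey [12] that satisfy an additional first-order condition. Our results are as follows.

- In a smoothly stable space, let $A$ be closed and accretive, $f$ a contraction and $I-F$ nonexpansive. Assume (1.4) and $\lambda_n/\alpha_n\to\kappa<\infty$. Then a sequence satisfying (1.3) is bounded exactly when $N(A)\ne\emptyset$, and it then converges strongly to a zero (Theorem 4.1). This contains Theorems 4.1 and 4.2 of [6]. It also applies in $L^p$, $1<p<\infty$, and in some nonreflexive spaces. Theorem 3.1 is the implicit counterpart.
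- Theorem 4.1, in which $f$ may be defined on an arbitrary closed set, holds in $L^2(X)$ if and only if $X$ is smoothly stable (Theorem 4.2).
- In a suitable uniformly convex and uniformly smooth renorming of Hilbert space, even (1.2) can diverge under (1.4), for a closed accretive operator with a zero (Example 4.1).

Our theorem does not cover every space allowed in [3]. The last example shows that no theorem without a range condition can do so.

The proof compares the sequence with an independent copy of itself. The idea of doubling the variables comes from nonlinear semigroup theory (Bénilan [4], Kobayashi [10]). Here accretivity supplies an inequality for only one order of the two limits, and stability supplies the other order. We also use the random measure method of Aldous [2] and Krivine and Maurey [12].

## 2. PRELIMINARIES

Put $\psi(x)=\frac12\|x\|^2$ and
$$[x,v]=\lim_{t\to0^+}\frac{\psi(x+tv)-\psi(x)}t.$$
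The function $[x,\cdot]$ is sublinear, $|[x,v]|\le\|x\|\|v\|$, and (1.1) is equivalent to $[y-y',a-a']\ge0$. If $X$ is smooth, then $[x,v]=\langle v,J(x)\rangle$. We write $L^2(X)=L^2([0,1];X)$. In this space $[x,v]=\int_0^1[x(\omega),v(\omega)]\,d\omega$, by dominated convergence. A free ultrafilter $\mathcal U$ on $\mathbb N$ is fixed throughout.

We first record four known facts.

**Lemma 2.1** ([23]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\beta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\beta_n\le0$. Then $s_n\to0$.*

**Lemma 2.2** (Subdifferential inequality). *If $X$ is smooth, then $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ for all $x,y\in X$.*

**Lemma 2.3** (Compactness of Young measures; see [22]). *Let $K$ be a compact metric space and let $\xi_n:[0,1]\to K$ be measurable. There is a weak\* measurable family $(\mu_\omega)$ of probability measures on $K$ such that*
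$$\lim_{n,\mathcal U}\int_0^1H(\omega,\xi_n(\omega))\,d\omega=\int_0^1\!\int_KH(\omega,a)\,d\mu_\omega(a)\,d\omega$$
*for every bounded $H$ that is measurable in $\omega$ and continuous in $a$.*

**Lemma 2.4** (Subsequence splitting; see [1, Section 5.2]). *Every bounded sequence in $L^1[0,1]$ has a subsequence $\{z_n\}$ for which there are sets $B_n$, with measures tending to $0$, such that $\{z_n1_{[0,1]\setminus B_n}\}$ is uniformly integrable.*

Boldface letters denote bounded sequences, such as $\mathbf x=\{x_n\}$. A vector is identified with the corresponding constant sequence. Set
$$E(\mathbf x,\mathbf y)=\lim_{n,\mathcal U}\lim_{m,\mathcal U}\psi(x_n-y_m).$$
The function $E$ is jointly convex. Hence the directional derivative
$$E'(\mathbf x,\mathbf y;\mathbf v,\mathbf w)=\lim_{t\to0^+}\frac{E(\mathbf x+t\mathbf v,\mathbf y+t\mathbf w)-E(\mathbf x,\mathbf y)}t$$
exists and is sublinear in $(\mathbf v,\mathbf w)$.

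**Definition 2.1.** The space $X$ is *smoothly stable* if all bounded sequences in $X$ satisfy

(S1) $E(\mathbf x,\mathbf y)=E(\mathbf y,\mathbf x)$;

(S2) $E'(\mathbf x,\mathbf y;\mathbf v,\mathbf w)=E'(\mathbf x,\mathbf y;\mathbf v,0)+E'(\mathbf x,\mathbf y;0,\mathbf w)$.

Condition (S1) is stability in the sense of [12]. For constant sequences, (S2) gives $[x,h]+[x,-h]=0$, so a smoothly stable space is smooth.

**Remark 2.1.** Let countably many bounded functions of $(n,m)$ be given, with an ultrafilter for each variable. A diagonal argument produces two index sequences along which both iterated limits of each function are ordinary limits, with the same values as along the ultrafilters. If the ultrafilters coincide, one index sequence serves for both variables.

Apply this to $\psi(x_n+sv_n-y_m-tw_m)$ for rational $s,t$. It follows that Definition 2.1 does not depend on $\mathcal U$, and that (S1) and (S2) remain true when $n$ and $m$ follow two arbitrary ultrafilters. It also follows that we may pass to subsequences when verifying (S1) and (S2).

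Given a gauge $\varphi$, that is, an increasing homeomorphism of $[0,\infty)$, let $\Phi(t)=\int_0^t\varphi$ and let $J_\varphi$ be the subdifferential of $\Phi(\|\cdot\|)$. The space has a *weakly continuous duality map* if some $J_\varphi$ is single-valued and sequentially continuous from the weak to the weak\* topology.

**Proposition 2.1.** *The following spaces are smoothly stable:*

(i) *stable uniformly smooth spaces, in particular $L^p$ for $1<p<\infty$;*

(ii) *reflexive spaces with a weakly continuous duality map;*

(iii) *$L^1[0,1]$ with the equivalent norm $\|x\|=\inf\{r>0:\int_0^1M(x/r)\le1\}$, where $M(\tau)=\sqrt{1+\tau^2}-1$.*

*Proof.* (i) The function $\psi$ is uniformly Fréchet differentiable on bounded sets. Thus $E'$ is linear in $(\mathbf v,\mathbf w)$, which gives (S2). The stability of $L^p$ is proved in [12].

For the other two cases put
$$\rho(s,t)=\lim_{n,\mathcal U}\lim_{m,\mathcal U}\|x_n+sv_n-y_m-tw_m\|.$$
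If $\rho(0,0)=0$, all three derivatives in (S2) vanish. Otherwise, (S2) follows from the chain rule once we show that near $(0,0)$
$$\rho(s,t)=\Theta(s,t,a(s)+b(t)),\tag{2.1}$$
where $\Theta$ is of class $C^1$ and $a,b$ are convex functions on $\mathbb R$.

(ii) If $z_n\rightharpoonup0$, then, as in [13],
$$\Phi(\|z_n+z\|)-\Phi(\|z_n\|)=\int_0^1\langle z,J_\varphi(z_n+\tau z)\rangle\,d\tau\to\Phi(\|z\|).$$
We may assume that the four sequences converge weakly to $x,v,y,w$. Applying the last relation twice gives
$$\Phi(\rho(s,t))=\Phi(\|x+sv-y-tw\|)+a(s)+b(t),$$
where $a(s)=\lim_{n,\mathcal U}\Phi(\|x_n-x+s(v_n-v)\|)$ and $b$ is defined in the same way from $\mathbf y,\mathbf w$. The other order of limits gives the same expression, so (S1) holds. The first term on the right is convex and differentiable in $(s,t)$, hence $C^1$. Since $\Phi^{-1}$ is $C^1$ on $(0,\infty)$, we obtain (2.1).

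(iii) From $|\tau|-1\le M(\tau)\le|\tau|$ we get $\frac12\|x\|_1\le\|x\|\le\|x\|_1$ and
$$\big|M(\tau+\sigma)-M(\tau)-|\sigma|\big|\le2|\tau|+1.\tag{2.2}$$
By Lemma 2.4, we may assume that each of the four sequences splits as $x_n=x_n'+x_n''$, with $\{x_n'\}$ uniformly integrable and with the supports of $x_n''$ having measures tending to $0$. Apply (2.2) on these supports. For either order of limits and every $r>0$, we find
$$\lim\lim\int_0^1M\Big(\frac{x_n+sv_n-y_m-tw_m}r\Big)=H(s,t,r)+\frac{a(s)+b(t)}r.\tag{2.3}$$
Here $a(s)=\lim_{n,\mathcal U}\|x_n''+sv_n''\|_1$, $b(t)=\lim_{m,\mathcal U}\|y_m''+tw_m''\|_1$, and $H$ is the left side of (2.3) formed with the uniformly integrable parts.

The function $H$ does not depend on the order of limits. Indeed, since $M$ is Lipschitz, truncation reduces this to uniformly bounded functions. We may then approximate $M$ uniformly by polynomials. For integrals of products $\int p_nq_m$, the two limits commute by weak compactness in $L^2$.

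The iterated limit of the norms is the infimum of those $r$ for which (2.3) is at most $1$. This proves (S1).

The derivative $M'$ is bounded and Lipschitz. By uniform integrability, the integrals defining $H$ therefore have locally bounded and locally equicontinuous gradients in $(s,t,r)$. Thus $H$ is $C^1$. The expression (2.3) is convex in $1/r$, tends to $0$ as $r\to\infty$, and equals $1$ at $r=\rho(s,t)$ when this number is positive. Its $r$-derivative at that point is consequently nonzero, and the implicit function theorem yields (2.1). ∎

For (S1) alone, the next result is due to Krivine and Maurey [12].

**Proposition 2.2.** *If $X$ is smoothly stable, then so is $L^2(X)$.*

*Proof.* For $a=(x,v)$ and $b=(y,w)$ in $X\times X$, put $|a|=\|x\|+\|v\|$. Define the symmetric kernels
$$k_0(a,b)=\psi(x-y)-\psi(x)-\psi(y),$$
$$k_j(a,b)=j\Big\{\psi\Big(x-y+\frac{v-w}j\Big)-\psi\Big(x-y+\frac vj\Big)-\psi\Big(x-y-\frac wj\Big)+\psi(x-y)\Big\},\quad j\ge1.$$
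The triangle inequality gives $|k_0(a,b)|\le|a||b|$. For $j\geq1$, pairing the four terms in the two possible ways gives $|k_j(a,b)|\le2\min\{|a|,|b|\}(|a|+|b|)$. Hence
$$|k_j(a,b)|\le4|a||b|,\qquad j\ge0.\tag{2.4}$$

Let $\xi_n=(x_n,v_n)$ and $\eta_m=(y_m,w_m)$ be bounded sequences in $L^2(X\times X)$. We must prove that the two iterated limits of $\int k_0(\xi_n,\eta_m)$ agree, and that
$$\lim_{j\to\infty}\lim_{n,\mathcal U}\lim_{m,\mathcal U}\int_0^1k_j(\xi_n,\eta_m)=0.\tag{2.5}$$
Adding norm-null sequences changes none of the iterated limits. We may thus assume that all $\xi_n,\eta_m$ are simple functions, with values in a countable set $S$ containing $0$.

We may also assume that $S$ is bounded. To see this, let $p_R$ and $q_R$ be the weak limits along $\mathcal U$, in $L^2$, of $|\xi_n|1_{\{|\xi_n|>R\}}$ and $|\eta_m|1_{\{|\eta_m|>R\}}$. These nonnegative functions decrease with $R$ and have integrals $O(1/R)$, so they tend to $0$ in $L^2$. Replace by $0$ all values of $\xi_n,\eta_m$ of size greater than $R$. By (2.4), each iterated limit changes by at most $4\int(p_Rq_0+p_0q_R)$. This bound is independent of $j$ and tends to $0$ as $R\to\infty$.

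Let $\beta S$ be the compact space of ultrafilters on $S$, and set
$$\hat k_j(\mathcal V,\mathcal W)=\lim_{a,\mathcal V}\lim_{b,\mathcal W}k_j(a,b).$$
This function is continuous in $\mathcal V$. It depends on $\mathcal W$ only through
$$\pi(\mathcal W)=\Big(\lim_{b,\mathcal W}k_i(a,b)\Big)_{i\ge0,\ a\in S}.$$
By (S1) and Remark 2.1 it is symmetric. The set $K=\pi(\beta S)$ is compact and metrizable in the product topology, and $\pi$ is a quotient map. Therefore $\hat k_j$ defines a separately continuous, hence Borel, function on $K\times K$. These functions are uniformly bounded, and $\hat k_j\to0$ pointwise by (S2).

Regard $\xi_n,\eta_m$ as $K$-valued, and let $(\mu_\omega)$ and $(\mu'_\omega)$ be the families that Lemma 2.3 assigns to them. For fixed $n$,
$$\lim_{m,\mathcal U}\int_0^1k_j(\xi_n,\eta_m)=\int_0^1H_j(\omega,\xi_n(\omega))\,d\omega,\qquad H_j(\omega,a)=\int_K\hat k_j(a,b)\,d\mu'_\omega(b).$$
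By dominated convergence, $H_j$ is continuous in $a$. A second application of Lemma 2.3 gives
$$\lim_{n,\mathcal U}\lim_{m,\mathcal U}\int_0^1k_j(\xi_n,\eta_m)=\int_0^1\!\int_K\!\int_K\hat k_j(a,b)\,d\mu'_\omega(b)\,d\mu_\omega(a)\,d\omega.$$
Reversing the limits interchanges the two inner integrals, so Fubini's theorem gives (S1). Dominated convergence gives (2.5). ∎

By a *mean* we shall understand a functional on $\ell^\infty$ of the form
$$\nu_n(c_n)=\lim_{N,\mathcal U}\sum_np_{N,n}c_n,$$
where each $(p_{N,n})_n$ is a finitely supported probability vector and $\lim_Np_{N,n}=0$ for every $n$. A mean lies between $\liminf$ and $\limsup$, and $\lim_{\mathcal U}$ is an example. Put
$$E_\nu(\mathbf x,\mathbf y)=\nu_n\nu_m\psi(x_n-y_m).$$
The following lemma is our substitute for weak compactness.

**Lemma 2.5.** *Let $X$ be smoothly stable and let $\nu$ be a mean. Then $E_\nu$ is symmetric. Suppose in addition that*

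(a) *$E_\nu(\mathbf y+t\mathbf v,\mathbf y)\ge E_\nu(\mathbf y,\mathbf y)$ for all $t>0$;*

(b) *$E_\nu(\mathbf y+\tau\mathbf v,\mathbf y+\tau\mathbf v)\le\theta E_\nu(\mathbf y,\mathbf y)$ for some $\tau>0$ and $\theta<1$.*

*Then a subsequence of $\{y_n\}$ converges strongly to a point $q$ with $\nu_n\|y_n-q\|^2=0$.*

*Proof.* Choose independent random variables $I_N$ on $[0,1]$ such that $I_N=n$ with probability $p_{N,n}$. To a bounded sequence $\mathbf x$ in $X$ associate the sequence $\hat{\mathbf x}=\{x_{I_N}\}_N$ in $L^2(X)$. This assignment is linear, and independence gives $E(\hat{\mathbf x},\hat{\mathbf y})=E_\nu(\mathbf x,\mathbf y)$. By Proposition 2.2, $E_\nu$ satisfies (S1) and (S2). Hence (a) implies
$$E_\nu'(\mathbf y,\mathbf y;\mathbf v,\mathbf v)=2E_\nu'(\mathbf y,\mathbf y;\mathbf v,0)\ge0.$$
By convexity, the left side of (b) is at least $E_\nu(\mathbf y,\mathbf y)$. Therefore $E_\nu(\mathbf y,\mathbf y)=0$.

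Let $\Psi(z)=\nu_m\psi(z-y_m)$. Since $\nu_n\Psi(y_n)=0$, there is a subsequence with $\Psi(y_{n_j})\to0$. It is Cauchy, because $\psi(z-z')\le2\Psi(z)+2\Psi(z')$. Its limit $q$ satisfies $\Psi(q)=0$. ∎

**Lemma 2.6.** *Let $X$ be smoothly stable and $q,h\in X$. If $E(q+th,\mathbf w)\ge E(q,\mathbf w)$ for all $t>0$, then $\lim_{m,\mathcal U}\langle h,J(w_m-q)\rangle\le0$.*

*Proof.* We have $E'(q,\mathbf w;h,h)=0$ and $E'(q,\mathbf w;h,0)\ge0$. Thus $E'(q,\mathbf w;0,h)\le0$ by (S2). Now pass to the limit, first along $\mathcal U$ and then as $t\to0^+$, in
$$\langle h,J(w_m-q)\rangle\le\frac{\psi(w_m+th-q)-\psi(w_m-q)}t.\qquad∎$$

## 3. FIXED POINTS OF NONEXPANSIVE MAPPINGS

We use the following hypothesis in this section and the next.

**(H)** $u\in X$; the sets $D(f),D(F)\subset X$ are nonempty and closed; $f:D(f)\to X$ is Lipschitz with constant $\alpha\in[0,1)$; and $F:D(F)\to X$ is such that $I-F$ is nonexpansive.

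The perturbed mappings of [6] satisfy (H), by [6, Proposition 2.1]. Put $g=u+f$ and $G=I-F$. For $\lambda\in[0,1]$, the mapping $I-\lambda F=(1-\lambda)I+\lambda G$ is nonexpansive. Comparing with one fixed element of each domain, we see that for every $p\in X$ there is a constant $M_p$ such that
$$\|g(x)-p\|\le\alpha\|x-p\|+M_p,\qquad\|y-\lambda F(y)-p\|\le\|y-p\|+\lambda M_p\tag{3.1}$$
for all $x\in D(f)$, $y\in D(F)$ and $\lambda\in[0,1]$.

For $X$ smooth, $Z\subset X$ and $\kappa\ge0$, consider the variational inequality
$$q\in Z\cap D(f)\cap D(F),\qquad\langle u+f(q)-q-\kappa F(q),J(p-q)\rangle\le0\quad\forall p\in Z.\tag{3.2}$$
It has at most one solution. Indeed, $F$ is accretive, so adding the inequalities for two solutions $q,q'$ gives $(1-\alpha)\|q-q'\|^2\le0$.

**Theorem 3.1.** *Let $X$ be smoothly stable, assume (H), and let $T:D(T)\to X$ be nonexpansive on a closed set. Let $\theta_t\in[0,1]$ satisfy $\theta_t/t\to\kappa<\infty$ as $t\to0^+$. Suppose that, for each $t\in(0,1)$, a point $x_t$ solves*
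$$x_t=t(u+f(x_t))+(1-t)[Tx_t-\theta_tF(Tx_t)].\tag{3.3}$$
*Then $T$ has a fixed point if and only if $\limsup_{t\to0^+}\|x_t\|<\infty$. When this holds, $x_t$ converges strongly as $t\to0^+$ to the solution of (3.2) with $Z=\mathrm{Fix}(T)$.*

*Proof.* If $p\in\mathrm{Fix}(T)$, then (3.1) gives $(1-\alpha)\|x_t-p\|\le(1+\theta_t/t)M_p$.

Conversely, assume that $\limsup_{t\to0^+}\|x_t\|<\infty$. Take any $t_n\to0^+$ and put $z_n=x_{t_n}$. By (3.3), $z_n-Tz_n=t_nv_n$, where
$$v_n=g(z_n)-Tz_n-(1-t_n)\frac{\theta_{t_n}}{t_n}F(Tz_n)$$
is bounded. Since $I-T$ is accretive,
$$\|z_n-z_m\|\le\Big\|z_n+sv_n-z_m-\frac{st_m}{t_n}v_m\Big\|,\qquad s>0.$$
Taking the limit in $m$ and then in $n$, we get $E(\mathbf z+s\mathbf v,\mathbf z)\ge E(\mathbf z,\mathbf z)$.

For $\tau=1/(1+\kappa)$ we have
$$z_n+\tau v_n=\tau g(z_n)+(1-\tau)G(Tz_n)+o(1).$$
The convexity of $\psi$ now gives
$$E(\mathbf z+\tau\mathbf v,\mathbf z+\tau\mathbf v)\le(\tau\alpha^2+1-\tau)E(\mathbf z,\mathbf z).$$
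By Lemma 2.5, a subsequence of $\{z_n\}$ converges strongly to some $q$. As $z_n-Tz_n\to0$ and the domains are closed, $q\in\mathrm{Fix}(T)\cap D(f)\cap D(F)$. Along this subsequence, $v_n\to h:=g(q)-q-\kappa F(q)$.

For $p\in\mathrm{Fix}(T)$ and $s>0$, accretivity gives $\|z_n-p\|\le\|z_n+sv_n-p\|$. Hence $\|q-p\|\le\|q+sh-p\|$, and so $\langle h,J(p-q)\rangle\le0$. Thus $q$ is the unique solution of (3.2). Since $\{t_n\}$ was arbitrary, $x_t\to q$. ∎

**Corollary 3.1.** *Let $C$ be a closed bounded subset of a smoothly stable space, star-shaped about $u\in C$, and let $T:C\to C$ be nonexpansive. Then the solution of $x_t=tu+(1-t)Tx_t$ converges strongly to a fixed point of $T$ as $t\to0^+$.*

*Proof.* The point $x_t$ exists by Banach's contraction principle. Apply Theorem 3.1 with $f=F=0$. ∎

In particular, the renorming of $L^1[0,1]$ in Proposition 2.1(iii) has the fixed point property. The first nonreflexive space with this property was found by Lin [14]; see [8] for recent work.

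## 4. ZEROS OF ACCRETIVE OPERATORS

Let $A$ be any accretive operator. We say that $\{x_n\}$ is generated by (1.3) if $x_n\in D(f)$ and there are $(y_n,a_n)\in A$ with $y_n\in D(F)$ such that
$$x_n=y_n+r_na_n,\qquad x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)[y_n-\lambda_nF(y_n)],\qquad n\ge0.\tag{4.1}$$
The closure of $A$ is accretive by (1.1), so there is no loss in taking $A$ closed.

The following lemma holds in every Banach space. Its proof adapts the argument of Reich and Shafrir [18] for a single firmly nonexpansive mapping, using an inequality of the type found in [10].

**Lemma 4.1.** *Let $A$ be accretive, $(y_n,a_n)\in A$ and $r_n\ge\varepsilon>0$. If $\{y_n\}$ is bounded and $e_n:=y_n+r_na_n-y_{n-1}\to0$, then $a_n\to0$.*

*Proof.* The sequences $\{r_na_n\}$ and $\{a_n\}$ are bounded. From (1.1) with $r=r_n$ we get $\|y_n-y_{n-1}\|\le\|e_n-r_na_{n-1}\|$, whence
$$\|a_n\|\le\|a_{n-1}\|+2\|e_n\|/\varepsilon.\tag{4.2}$$
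From (1.1) with $r=r_nr_m/(r_n+r_m)$ we get
$$(r_n+r_m)\|y_n-y_m\|\le r_m\|y_{n-1}+e_n-y_m\|+r_n\|y_n-y_{m-1}-e_m\|.\tag{4.3}$$

Suppose that $\ell=\limsup\|a_n\|>0$, and choose $n_j\to\infty$ with $\|a_{n_j}\|\to\ell$. By (4.2), $\|a_{n_j-i}\|\to\ell$ for each $i\ge0$. In particular, $r_{n_j-i}$ is bounded in $j$. After a diagonal extraction, for all $i,k\geq 0$,
$$r_{n_j-i}\to\rho_i\ge\varepsilon,\qquad\|y_{n_j-i}-y_{n_j-k}\|\to d(i,k).$$
We claim that $d(i,k)=\ell(\rho_i+\dots+\rho_{k-1})$ for $i\le k$. This is clear if $k-i\le1$. Assume it for the pairs $(i,k)$ and $(i+1,k)$, and put $\sigma=\rho_i+\dots+\rho_{k-1}$. By (4.3),
$$\rho_id(i,k+1)\ge(\rho_i+\rho_k)\ell\sigma-\rho_k\ell(\sigma-\rho_i)=\rho_i\ell(\sigma+\rho_k).$$
The triangle inequality gives the reverse estimate, so the claim follows by induction on $k-i$. Thus $d(0,k)\ge k\ell\varepsilon$ for all $k$, contradicting the boundedness of $\{y_n\}$. ∎

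We come to the main result.

**Theorem 4.1.** *Let $X$ be smoothly stable, let $A$ be a closed accretive operator in $X$, and assume (H). Let $\alpha_n\in(0,1]$, $r_n>0$ and $\lambda_n\in[0,1]$ satisfy*

(i) *$\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;*

(ii) *$\inf_nr_n>0$;*

(iii) *$\lambda_n/\alpha_n\to\kappa\in[0,\infty)$.*

*For any sequence $\{x_n\}$ generated by (1.3), the following are equivalent:*

(I) *$N(A)\ne\emptyset$;*

(II) *$\{x_n\}$ is bounded;*

(III) *$\{x_n\}$ converges strongly to a point of $N(A)$.*

*The limit is the unique solution of (3.2) with $Z=N(A)$.*

*Proof.* Clearly (III) implies (I). If $p\in N(A)$, then $\|y_n-p\|\le\|x_n-p\|$ by (1.1), and (3.1) gives
$$\|x_{n+1}-p\|\le(1-(1-\alpha)\alpha_n)\|x_n-p\|+(\alpha_n+\lambda_n)M_p.$$
Since $\lambda_n/\alpha_n$ is bounded, (II) follows by induction.

Assume (II). By (4.1) and (i), the sequence $\{y_n-\lambda_nF(y_n)\}$ is bounded. As $F$ is Lipschitz and $\lambda_n\to0$, so is $\{y_n\}$. Write
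$$x_{n+1}=y_n+\alpha_nv_n,\qquad v_n=g(x_n)-y_n-\kappa_nF(y_n),\qquad\kappa_n=(1-\alpha_n)\frac{\lambda_n}{\alpha_n}\to\kappa.$$
The sequence $\{v_n\}$ is bounded, so $x_{n+1}-y_n\to0$. Lemma 4.1 shows that $a_n\to0$. We proceed in three steps.

**Step 1. Two averaged relations.** Call a bounded sequence $\mathbf w$ *admissible* if there are $(w_m',b_m)\in A$ with $w_m-w_m'\to0$ and $b_m\to0$. The sequences $\mathbf y$ and $\mathbf x$, their subsequences, and constant sequences in $N(A)$ are admissible.

Given an admissible $\mathbf w$ and a mean $\mu$, put
$$\Psi(z)=\mu_m\psi(z-w_m).$$
This function is nonnegative, convex, and Lipschitz on bounded sets. By (1.1), $\|y_n-w_m'\|\le\|x_n-w_m'-r_nb_m\|$. Keeping $n$ fixed and applying $\mu$ to the squares, we obtain
$$d_n:=\Psi(x_n)-\Psi(y_n)\ge0.\tag{4.4}$$

Let $\sigma_N=\sum_{n\le N}\alpha_n$. By (i), the formula
$$\nu_n(c_n)=\lim_{N,\mathcal U}\frac1{\sigma_N}\sum_{n\le N}\alpha_nc_n$$
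defines a mean. Fix $t>0$. As soon as $\alpha_n\le t$, (4.4) and convexity give
$$\Psi(y_{n+1})-\Psi(y_n)\le\Psi(y_n+\alpha_nv_n)-\Psi(y_n)\le\frac{\alpha_n}t\big(\Psi(y_n+tv_n)-\Psi(y_n)\big).$$
The partial sums of the left side are bounded. Summing and dividing by $\sigma_N$, we find
$$\nu_n\Psi(y_n+tv_n)\ge\nu_n\Psi(y_n),\qquad t>0.\tag{4.5}$$

Moreover, $d_n=\Psi(x_n)-\Psi(x_{n+1})+O(\alpha_n)$, so $\sum_{n\le N}d_n=O(\sigma_N)$. Since $d_n\ge0$ and $\alpha_n\to0$, it follows that $\sum_{n\le N}\alpha_nd_n=o(\sigma_N)$. That is,
$$\nu_n\Psi(x_n)=\nu_n\Psi(y_n).\tag{4.6}$$

**Step 2. Construction of the limit.** Take $\mu=\nu$. With $\mathbf w=\mathbf y$, relation (4.5) is hypothesis (a) of Lemma 2.5. Next, use (4.6) with $\mathbf w=\mathbf x$, the symmetry of $E_\nu$, and (4.6) with $\mathbf w=\mathbf y$. This gives
$$E_\nu(\mathbf x,\mathbf x)=E_\nu(\mathbf y,\mathbf x)=E_\nu(\mathbf x,\mathbf y)=E_\nu(\mathbf y,\mathbf y).$$
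For $\tau=1/(1+\kappa)$ we have $y_n+\tau v_n=\tau g(x_n)+(1-\tau)G(y_n)+o(1)$. Hence
$$\begin{aligned}E_\nu(\mathbf y+\tau\mathbf v,\mathbf y+\tau\mathbf v)&\le\tau\alpha^2E_\nu(\mathbf x,\mathbf x)+(1-\tau)E_\nu(\mathbf y,\mathbf y)\\&=(\tau\alpha^2+1-\tau)E_\nu(\mathbf y,\mathbf y),\end{aligned}$$
which is hypothesis (b).

Lemma 2.5 provides a subsequence $y_{n_j}\to q$, with $\nu_n\|y_n-q\|^2=0$. Since $a_n\to0$ and $A$ is closed, $q\in N(A)$. Also $q\in D(F)$, and $q\in D(f)$ because $x_{n_j+1}\to q$.

Applying (4.6) to the constant sequence $\mathbf w=q$, we get $\nu_n\|x_n-q\|^2=0$. Put $h=g(q)-q-\kappa F(q)$. By the Cauchy–Schwarz inequality for $\nu$ and the Lipschitz continuity of $g$ and $F$,
$$\nu_n\|y_n-q\|=\nu_n\|v_n-h\|=0.\tag{4.7}$$

**Step 3. Convergence of the whole sequence.** Now take $\mu=\lim_{\mathcal U}$ and any admissible $\mathbf w$. In view of (4.7), relation (4.5) says that $E(q+th,\mathbf w)\ge E(q,\mathbf w)$ for all $t>0$. By Lemma 2.6,
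$$\lim_{m,\mathcal U}\langle h,J(w_m-q)\rangle\le0.$$
Taking constant sequences in $N(A)$ shows that $q$ solves (3.2). Taking a subsequence of $\{x_n\}$ that realizes the upper limit shows that
$$\limsup_{n\to\infty}\langle h,J(x_n-q)\rangle\le0.\tag{4.8}$$

Set $h_n=g(q)-q-\kappa_nF(q)$, so that $h_n\to h$. By (4.1),
$$x_{n+1}-q-\alpha_nh_n=\alpha_n\big(g(x_n)-g(q)\big)+(1-\alpha_n)\big((I-\lambda_nF)y_n-(I-\lambda_nF)q\big).$$
Since $\|y_n-q\|\le\|x_n-q\|$, the right side has norm at most $(1-(1-\alpha)\alpha_n)\|x_n-q\|$. Lemma 2.2 therefore gives
$$\|x_{n+1}-q\|^2\le(1-(1-\alpha)\alpha_n)\|x_n-q\|^2+2\alpha_n\langle h_n,J(x_{n+1}-q)\rangle.$$
By (4.8) and Lemma 2.1, $x_n\to q$. ∎

**Remark 4.1.** An m-accretive operator is closed, and its iterates exist whenever $f$ and $F$ are defined on $X$. By Proposition 2.1(ii), Theorem 4.1 thus contains [6, Theorems 4.1 and 4.2]. The iterates of (1.2) also exist if $x_0\in C$ and $D(A)\subset C\subset\bigcap_nR(I+r_nA)$, where $C$ is merely star-shaped about $u$.

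We turn to the necessity of smooth stability. The next lemma converts a pair of sequences into a divergent iteration.

**Lemma 4.2.** *Let $\{z_k\}_{k\ge0}$ and $\{g_k\}_{k\ge0}$ be bounded sequences in a Banach space $Y$. Suppose that there are $c>0$ and $0\le d_0<d_1$ such that*
$$\|z_k-z_l\|\ge d_1,\qquad\|g_k-g_l\|\le d_0,\qquad[z_k-z_l,\,g_k-z_k]\ge c\qquad(k<l).\tag{4.9}$$
*Then in $L^2(Y)$ there are a closed accretive operator $A$, a contraction $f$ on a closed set, and parameters satisfying (1.4), for which (1.3) with $u=0$, $F=0$ and $\lambda_n=0$ generates a bounded sequence with no convergent subsequence.*

*If $\{g_k\}$ is constant, then $f$ is constant. If $[z_k,g_k-z_k]\ge c$ for all $k$, one can arrange that $0\in N(A)$.*

*Proof.* Let $R$ bound all the numbers $\|z_k\|$, $\|z_k-z_l\|$ and $\|g_k-z_l\|$. Choose $\varepsilon>0$ and then an integer $N\geq2$ such that
$$\varepsilon(2c+R^2)\le c/2,\qquad d_2:=d_1-2R/\sqrt{\varepsilon N}>d_0.$$
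For $n\ge0$ and $\omega\in[0,1]$, put
$$\alpha_n=\frac1{n+N},\qquad s_n=\varepsilon\sum_{i<n}\alpha_i,\qquad k_n(\omega)=\lfloor s_n+\omega\rfloor.$$
Define elements of $L^2(Y)$ by
$$y_n=z_{k_n},\qquad x_{n+1}=\alpha_ng_{k_n}+(1-\alpha_n)y_n.$$
For $n<m$, the set $\{k_n<k_m\}$ has measure $\ell_{n,m}=\min\{s_m-s_n,1\}$. Hence $\|y_n-y_m\|\ge d_1\sqrt{\ell_{n,m}}$. As $s_n\to\infty$ and $\|x_{n+1}-y_n\|\le R\alpha_n$, neither of the bounded sequences $\{y_n\}$, $\{x_n\}$ has a convergent subsequence.

*The contraction.* Let $1\le n<m$ and $\ell=\ell_{n-1,m-1}$. Then $\ell\ge\ell_{n,m}$ and $\alpha_{n-1}^2\le\ell/(\varepsilon N)$. Therefore
$$\|x_n-x_m\|\ge d_1\sqrt\ell-2R\alpha_{n-1}\ge d_2\sqrt\ell,\qquad\|g_{k_n}-g_{k_m}\|\le d_0\sqrt\ell.$$
Thus $f(x_n)=g_{k_n}$ defines a contraction on the closed set $\{x_n:n\ge1\}$.

*The operator.* For $n\ge1$ put $b_n=x_n-y_n$. We have $\|b_n(\omega)\|\le R$ everywhere. Outside the set $\Omega_n=\{k_{n-1}<k_n\}$, whose measure is $\varepsilon\alpha_{n-1}$, we have $b_n=\alpha_{n-1}(g_{k_n}-z_{k_n})$.

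Let $m>n$. If $\Omega_n$ does not meet $\{k_n<k_m\}$, then (4.9) gives
$$[y_n-y_m,b_n]\ge c\alpha_{n-1}\ell_{n,m}\ge c\varepsilon\alpha_{n-1}\alpha_n=:\beta_n.$$
If the two sets meet, then $s_m-s_{n-1}>1$, so $\ell_{n,m}\ge1-\varepsilon$. In this case
$$[y_n-y_m,b_n]\ge c\alpha_{n-1}(1-2\varepsilon)-R^2\varepsilon\alpha_{n-1}\ge c\alpha_{n-1}/2\ge\beta_n.$$
Set $r_1=1$, $r_{n+1}=r_n\max\{1,R^2/\beta_n\}$ and $a_n=b_n/r_n$. Then
$$[y_n-y_m,a_n-a_m]\ge\frac{\beta_n}{r_n}-\frac{R^2}{r_m}\ge0\qquad(n<m).$$
Thus $A=\{(y_n,a_n):n\ge1\}$ is accretive. It is closed because $\{y_n\}$ has no cluster point. Relations (4.1) hold for $n\ge1$, and it remains only to shift the index.

Finally, if $[z_k,g_k-z_k]\ge c$ for all $k$, then
$$[y_n,b_n]\ge\alpha_{n-1}\big(c(1-\varepsilon)-R^2\varepsilon\big)>0.$$
So $A\cup\{(0,0)\}$ is accretive as well. ∎

**Theorem 4.2.** *For a Banach space $X$, the following are equivalent:*

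(I) *$X$ is smoothly stable;*

(II) *in $L^2(X)$, every bounded sequence generated by (1.3) converges strongly, whenever $A$ is closed and accretive, (H) holds, and the parameters are as in Theorem 4.1.*

*Proof.* Proposition 2.2 and Theorem 4.1 show that (I) implies (II). Suppose that $X$ is not smoothly stable. For bounded sequences in any Banach space, put
$$\Delta(\mathbf x,\mathbf v)=2E'(\mathbf x,\mathbf x;\mathbf v,0)-E'(\mathbf x,\mathbf x;\mathbf v,\mathbf v).$$

**Step 1. Some pair of sequences in $L^2(X)$ has $\Delta>0$.** Assume instead that $\Delta\le0$ for all pairs in $L^2(X)$, and hence for all pairs in $X$.

Let $\mathbf x,\mathbf v,\mathbf y,\mathbf w$ be bounded sequences in $X$. Let $(\tilde x_n,\tilde v_n)$ equal $(x_n,v_n)$ or $(y_n,w_n)$ with probability $1/2$ each, independently for different $n$. These are sequences in $L^2(X)$, and independence gives
$$0\ge4\Delta(\tilde{\mathbf x},\tilde{\mathbf v})=\Delta(\mathbf x,\mathbf v)+\Delta(\mathbf y,\mathbf w)+\Gamma,\tag{4.10}$$
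where
$$\Gamma=2E'(\mathbf x,\mathbf y;\mathbf v,0)+2E'(\mathbf y,\mathbf x;\mathbf w,0)-E'(\mathbf x,\mathbf y;\mathbf v,\mathbf w)-E'(\mathbf y,\mathbf x;\mathbf w,\mathbf v).$$

The function $s\mapsto E(s\mathbf x,s\mathbf x)=s^2E(\mathbf x,\mathbf x)$ is differentiable. Together with the sublinearity of $E'$, this gives $\Delta(s\mathbf x,\mathbf x)+\Delta(s\mathbf x,-\mathbf x)\ge0$. Both terms are nonpositive, so both vanish. Now apply (4.10) with $(s\mathbf x,\mathbf x,0)$ in place of $(\mathbf x,\mathbf v,\mathbf w)$. We obtain
$$E'(s\mathbf x,\mathbf y;\mathbf x,0)\le E'(\mathbf y,s\mathbf x;0,\mathbf x).$$
Integrating over $s\in[0,1]$ and using $E(0,\mathbf y)=E(\mathbf y,0)$, we get $E(\mathbf x,\mathbf y)\le E(\mathbf y,\mathbf x)$. Since $\mathbf x$ and $\mathbf y$ can be interchanged, $X$ satisfies (S1).

By (S1) and sublinearity, $\Delta\ge0$ for pairs in $X$, and
$$\Gamma=2\big\{E'(\mathbf x,\mathbf y;\mathbf v,0)+E'(\mathbf x,\mathbf y;0,\mathbf w)-E'(\mathbf x,\mathbf y;\mathbf v,\mathbf w)\big\}\ge0.$$
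Thus (4.10) forces $\Gamma=0$, which is (S2). This contradicts our assumption on $X$.

**Step 2. Reduction to Lemma 4.2.** Take $\mathbf x,\mathbf v$ in $L^2(X)$ with $\Delta(\mathbf x,\mathbf v)>0$, and choose $\sigma\in\mathbb R$ such that
$$E'(\mathbf x,\mathbf x;\mathbf v,\mathbf v)<2\sigma<2E'(\mathbf x,\mathbf x;\mathbf v,0).$$
Let $Y=L^2(X)\oplus_2\ell^2$. Replace $x_n$ by $(x_n,e_n)$ and $v_n$ by $(v_n,-\sigma e_n)$, where $\{e_n\}$ is the unit vector basis. This adds $\frac12(1-s\sigma)^2+\frac12(1-t\sigma)^2$ to $E(\mathbf x+s\mathbf v,\mathbf x+t\mathbf v)$. For the new sequences, therefore,
$$E'(\mathbf x,\mathbf x;\mathbf v,\mathbf v)<0<E'(\mathbf x,\mathbf x;\mathbf v,0).$$
After multiplying $\mathbf v$ by a small positive number, we have
$$E(\mathbf x+\mathbf v,\mathbf x+\mathbf v)<E(\mathbf x,\mathbf x),\qquad B:=E'(\mathbf x,\mathbf x;\mathbf v,0)>0.\tag{4.11}$$
By Remark 2.1, we may assume that the limits defining $E(\mathbf x+s\mathbf v,\mathbf x+t\mathbf v)$ are ordinary limits for rational $s,t$.

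Convexity gives $j\{E(\mathbf x+\mathbf v/j,\mathbf x)-E(\mathbf x,\mathbf x)\}\ge B$. Hence there are indices $n_2<n_3<\cdots$ with
$$\lim_{m\to\infty}j\big\{\psi(x_{n_j}+v_{n_j}/j-x_m)-\psi(x_{n_j}-x_m)\big\}>B/2.$$
Put $z_j=x_{n_j}+v_{n_j}/j$ and $g_j=x_{n_j}+v_{n_j}$. Convexity also gives
$$[z_j-z_l,v_{n_j}]\ge j\{\psi(z_j-z_l)-\psi(x_{n_j}-z_l)\}.$$
Since $z_l-x_{n_l}\to0$ and $g_j-z_j=(1-1/j)v_{n_j}$, we conclude that
$$\liminf_{l\to\infty}\,[z_j-z_l,\,g_j-z_j]>B/4,\qquad j\ge2.$$
By (4.11), we can choose $d_0,d_1$ with
$$\lim_j\lim_l\|g_j-g_l\|<d_0<d_1<\lim_j\lim_l\|z_j-z_l\|.$$
For each large $j$, the three inequalities in (4.9), with $c=B/4$, then hold for all large $l$. A subsequence therefore satisfies (4.9).

Lemma 4.2 produces a bounded divergent iteration in $L^2(Y)$. Since $X\ne\{0\}$, the space $Y$ embeds linearly and isometrically into $L^2(X)$. So does $L^2(Y)$, because $L^2(L^2(X))$ is isometric to $L^2(X)$. Hence (II) fails. ∎

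Thus the smoothly stable spaces form the largest class that is closed under $X\mapsto L^2(X)$ and in which Theorem 4.1 is valid. We do not claim that its validity in $X$ alone forces $X$ to be smoothly stable.

The contraction in the preceding proof is defined only on the set of iterates. In our final example the anchor is constant and the operator has a zero.

**Example 4.1.** Let $|\cdot|$ be the Hilbert norm of $Y=\mathbb R\oplus_2\ell^2$, and let $P(y)=\sum_{i\le j}y_i^3y_j^2$. This is a continuous homogeneous polynomial of degree $5$ on $\ell^2$. For $x=(\tau,y)\ne0$, put
$$\|x\|^2=|x|^2+\eta\,\frac{\tau P(y)}{|x|^4}.$$
The quotient is even and homogeneous of degree $2$, and its second derivative is bounded on $Y\setminus\{0\}$. For small $\eta>0$, the function $\|\cdot\|^2$ is therefore strongly convex with a Lipschitz derivative. It defines an equivalent norm on $Y$, and $L^2(Y)$ is uniformly convex, uniformly smooth and isomorphic to Hilbert space.

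Let $z_k=(0,e_k)$ and $g_k=u:=(16/\eta,0)$. Direct differentiation gives $[(0,y),u]=8P(y)/|y|^4$. For $k<l$ we have $P(e_k)=P(e_k-e_l)=1$. Since the norm is Euclidean on $\{0\}\times\ell^2$,
$$[z_k-z_l,\,u-z_k]=2-1=1,\qquad[z_k,\,u-z_k]=8-1=7.$$
Lemma 4.2 applies with $c=1$, $d_0=0$ and $d_1=\sqrt2$. It gives a closed accretive operator in $L^2(Y)$ with a zero, and parameters satisfying (1.4), for which (1.2) is well defined and bounded but has no convergent subsequence. In particular, the range condition (1.5) in the theorem of Aoyama and Toyoda cannot be replaced by the mere existence of the iterates.
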